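# Schedule-Insensitive Parallelism in Dynamic Logic of Propositional Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We equip dynamic logic of propositional assignments with a parallel composition that tolerates harmless races: two runs can be composed exactly when all their interleavings are executable and have the same outcome. We classify model checking and satisfiability for every finite set of atomic boolean instructions that contains the two constant assignments. If some instruction makes the new value of a variable depend on another variable, then both problems are undecidable. Otherwise they are decidable even with recursive procedures (without recursion through tests), and are then 2EXPTIME complete. Without procedures, the decidable cases are EXPSPACE complete if some instruction negates a variable and $\mathrm{P}^{\mathrm{NEXPTIME}}$ complete if none does.

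## 1 Introduction

A dynamic logic with parallel composition has to say what happens when two programs touch the same variable. Interleaving semantics accepts every schedule that happens to be executable [MS96]. Separation semantics rules out conflicting accesses in advance.

Boudou, Herzig and Troquard [BHT21] took the second route for Dynamic Logic of Propositional Assignments, DL-PA, whose atomic programs $+p$ and $-p$ make $p$ true and false [BHT13]. They start from two principles: parallelism by itself should not change the state, and the execution of a parallel program should not depend on how its components are interleaved. They understand the second to mean that all interleavings are executable and agree on the result. They enforce it by distributing read and write permissions among the threads. The resulting logic is PSPACE complete, like DL-PA itself [BHST14].

Separation is a sufficient condition for insensitivity to the schedule, and was chosen in [BHT21] for its simplicity. It is not a necessary one. It rejects two threads that both execute $+p$. It also rejects a thread testing $p\lor q$ while another executes $+q;-p$, although every schedule succeeds when $p$ is initially true.

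This paper studies the principle itself. In our composition $\pi_1\otimes\pi_2$ each program chooses a run, and the two runs are accepted exactly when all their interleavings are executable and agree on the result. No operator that combines one run of each thread and obeys the second principle can be more liberal. The definition alternates quantifiers: *there are* runs, of unbounded length, such that *every* schedule succeeds. Decidability therefore does not follow from the finiteness of the state space.

The answer depends on what can be done in one atomic step. Call an instruction *local* if the new value of each variable depends only on its own old value. Call a local instruction *blind* if it negates no variable. Table 1 gives our classification. DL-PA itself is in the first row.

| Instructions | No procedures | Acyclic procedures | Recursive procedures |
|---|---|---|---|
| all blind | $\mathrm{P}^{\mathrm{NEXPTIME}}$ | EXPSPACE | 2EXPTIME |
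| all local, not all blind | EXPSPACE | EXPSPACE | 2EXPTIME |
| not all local | undecidable | undecidable | undecidable |

*Table 1. Model checking and satisfiability, for any finite set of boolean instructions containing the constant assignments. The problems are complete for the classes shown. Recursion through tests is excluded.*

So with local instructions the logic is decidable with shared memory, recursion and unboundedly many threads. Under ordinary interleaving, two recursive threads already give undecidability [Ram00]. On the other hand, any one non-local instruction, for instance the copy $p\leftarrow q$, makes our logic undecidable with two finite-state threads, and excludes every recursive axiomatisation.

Sections 2–4 introduce updates, the language and its semantics. Sections 5 and 6 prove the upper and lower bounds, and Section 7 proves undecidability. Section 8 discusses related work. The appendix shows that $\otimes$ accepts the executions of [BHT21] for programs that keep their permissions fixed and use only endogenous boolean tests.

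## 2 Valuations and Their Updates

A *valuation* $V$ maps a countably infinite set of propositional variables to $\{0,1\}$. An *instruction* is a map $F:\{0,1\}^m\to\{0,1\}^m$. For distinct variables $p_1,\dots,p_m$, the *update* $F(p_1,\dots,p_m)$ applies $F$ to their values in one step and leaves all other variables unchanged. The two constant instructions of arity one give the updates $+p$ and $-p$, also written $p:=1$ and $p:=0$. Throughout, $\mathcal I$ is a fixed finite set of instructions containing these two.

An instruction is *local* if, for every $i$, its $i$-th output is a function of its $i$-th input. Each argument is then kept, negated, or set to a constant. A local instruction is *blind* if it negates no argument. For example, simultaneous assignments of constants are blind, $p\leftarrow\lnot p$ is local but not blind, and copying and swapping are not local.

For sets of words $L$ and $L'$, we write $\mathrm{Sh}(L,L')$ for the set of shuffles of a word of $L$ with a word of $L'$. We will use that any shuffle of a subsequence of $u$ with a subsequence of $v$ extends to a shuffle of $u$ and $v$.

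## 3 Language

Formulas and programs are given by

$$
\begin{aligned}
\varphi &::= p \mid \top \mid \lnot\varphi \mid \varphi\lor\varphi \mid \langle\pi\rangle\varphi,\\
\pi &::= F(p_1,\dots,p_m) \mid \varphi? \mid \pi;\pi \mid \pi\cup\pi \mid \pi^* \mid \pi\otimes\pi \mid X,
\end{aligned}
$$

where $F\in\mathcal I$ and $X$ is a procedure name. Updates and tests are called *actions*. An empty sequential composition stands for $\top?$.

A formula comes with finitely many declarations $X:=\pi_X$, one for each name used. They count towards its size. We say that $X$ *calls* the names occurring in $\pi_X$, and we require that no cycle of calls uses an occurrence inside a test. A formula is *acyclic* if there is no cycle of calls at all, and *procedure-free* if it has no declarations.

The *alphabet* of $\pi$ consists of $\top?$ and the actions that can be reached from $\pi$ by passing to subprograms and procedure bodies, without entering tests. By our requirement on cycles, the subformulas of a formula and of its declarations can be ordered so that each comes after its proper subformulas, and $\langle\pi\rangle\varphi$ comes after the formulas tested in the alphabet of $\pi$. Truth is defined, and later computed, along this order.

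## 4 Semantics

A *run* is a term built from actions by $;$ and $\otimes$. The sets of runs of programs are the least sets such that:

- an action is a run of itself;
- if $R_1,R_2$ are runs of $\pi_1,\pi_2$, then $R_1;R_2$ is a run of $\pi_1;\pi_2$ and $R_1\otimes R_2$ is a run of $\pi_1\otimes\pi_2$;
- the runs of $\pi_1$ and of $\pi_2$ are runs of $\pi_1\cup\pi_2$, and the runs of $\pi_X$ are runs of $X$;
- $\top?$ is a run of $\pi^*$, and so is $R;Q$ whenever $R$ is a run of $\pi^*$ and $Q$ is a run of $\pi$.

The *schedules* of a run are words of actions:

$$
\mathrm{Lin}(a)=\{a\},\qquad \mathrm{Lin}(R;S)=\mathrm{Lin}(R)\,\mathrm{Lin}(S),\qquad \mathrm{Lin}(R\otimes S)=\mathrm{Sh}(\mathrm{Lin}(R),\mathrm{Lin}(S)).
$$

For a word $w$, let $V\cdot w$ be the result of applying its updates to $V$, ignoring its tests. The word is *executable* at $V$ if $V\cdot u\models\varphi$ for each of its prefixes $u\,\varphi?$. Runs denote relations:

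- $V[\![a]\!]V'$ iff the action $a$ is executable at $V$ and $V'=V\cdot a$;
- $[\![R;S]\!]$ is the composition of $[\![R]\!]$ and $[\![S]\!]$;
- $V[\![R\otimes S]\!]V'$ iff every $w\in\mathrm{Lin}(R\otimes S)$ is executable at $V$ and satisfies $V\cdot w=V'$.

The relation $[\![\pi]\!]$ is the union of the $[\![R]\!]$ over all runs $R$ of $\pi$. The boolean connectives are classical, and $V\models\langle\pi\rangle\varphi$ iff $V[\![\pi]\!]V'$ and $V'\models\varphi$ for some $V'$. *Model checking* asks whether a formula is true under a given valuation of its variables.

The usual relational clauses for $;$, $\cup$ and $^*$ follow from these definitions, so the logic extends DL-PA. The operator $\otimes$ is commutative and associative because shuffle is. The first principle holds, since $\varphi\to\lnot\langle\top?\otimes\top?\rangle\lnot\varphi$ is valid. When parallel compositions are nested, the schedules must agree at the end of the outermost one. An inner race is thus harmless if it falsifies no test and its traces are erased by then.

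**Example 1.** The program $+p\otimes+p$ is always executable, and $+p\otimes-p$ never is. When $p$ is true and $q$ is false, $(p\lor q)?\otimes(+q;-p)$ is executable, while $(p\lor q)?\otimes(-p;+q)$ is not.

Let $\mathrm{Pre}(R)$ be the set of prefixes of schedules of $R$, and let $\mathrm{Pre}_\varphi(R)=\{u: u\,\varphi?\in\mathrm{Pre}(R)\}$. The next lemma is immediate from the definitions.

**Lemma 1.** *We have*

$$
\begin{aligned}
\mathrm{Pre}(R;S)&=\mathrm{Pre}(R)\cup\mathrm{Lin}(R)\,\mathrm{Pre}(S),\\
\mathrm{Pre}_\varphi(R;S)&=\mathrm{Pre}_\varphi(R)\cup\mathrm{Lin}(R)\,\mathrm{Pre}_\varphi(S),\\
\mathrm{Pre}(R\otimes S)&=\mathrm{Sh}(\mathrm{Pre}(R),\mathrm{Pre}(S)),\\
\mathrm{Pre}_\varphi(R\otimes S)&=\mathrm{Sh}(\mathrm{Pre}_\varphi(R),\mathrm{Pre}(S))\cup\mathrm{Sh}(\mathrm{Pre}(R),\mathrm{Pre}_\varphi(S)).
\end{aligned}
$$

*Moreover, $V[\![R\otimes S]\!]V'$ iff $V\cdot w=V'$ for all $w\in\mathrm{Lin}(R\otimes S)$, and $V\cdot u\models\varphi$ for all $\varphi$ and all $u\in\mathrm{Pre}_\varphi(R\otimes S)$.*

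## 5 Upper Bounds via Summaries of Runs

In this section all instructions are local. Fix an input formula of size $s$ with $n$ variables, and restrict valuations to these variables. Words are over its actions and $\top?$. "Exponential" means $2^{s^{O(1)}}$.

### 5.1 Sketches

An action *overwrites* $p$ if it sets $p$ to a constant. For a word $w$, let $\beta(w)=(C,N)$, where $C$ is the set of variables overwritten by some letter and $N$ is the set of variables negated by an odd number of letters. Such pairs form a commutative monoid, with union in the first component and symmetric difference in the second. Hence $\beta(w)=\beta(u)\beta(v)$ for every shuffle $w$ of $u$ and $v$.

A *sketch* of $w$ is a tuple

$$(\beta(w_0),a_1,\beta(w_1),\dots,a_n,\beta(w_n))$$

such that $w=w_0a_1w_1\cdots a_nw_n$ and each $a_i$ is a letter or the empty word. We call the $w_i$ *blocks* and the $a_i$ *marks*. There are exponentially many possible sketches. Let $\mathrm{Sk}(L)$ be the set of all sketches of words of $L$.

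**Lemma 2.** *From $\mathrm{Sk}(L)$ and $\mathrm{Sk}(L')$ one can compute in exponential time:*

1. *the set $\{V\cdot w:w\in L\}$, for every $V$;*
2. *the sets $\mathrm{Sk}(L\cup L')$, $\mathrm{Sk}(\mathrm{Sh}(L,L'))$ and $\mathrm{Sk}(LL')$.*

*Proof.* (1) Call a sketch *exact* if every variable overwritten in a block is also overwritten by a later mark. This can be read off the sketch. Every word has an exact sketch: mark the last letter overwriting each variable, and add empty marks as needed.

An exact sketch of $w$ determines $V\cdot w$. If some mark overwrites $p$, then the last such mark is the last letter of $w$ overwriting $p$. The final value of $p$ is then given by that mark and by the parity of the later negations, which the sketch records. If no mark overwrites $p$, then no letter does, and the final value is given by $V(p)$ and the total parity. It therefore suffices to go through the exact sketches in $\mathrm{Sk}(L)$.

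(2) Union is clear. Call two sketches *compatible* if at each position at least one of their two marks is empty. Their *product* is then taken componentwise.

The sketches of $\mathrm{Sh}(L,L')$ are the products of compatible sketches of $L$ and $L'$. Indeed, a factorisation of a shuffle of $u$ and $v$ projects to compatible factorisations of $u$ and $v$. Conversely, compatible factorisations $u_0a_1u_1\cdots$ and $v_0a'_1v_1\cdots$ give the shuffle $(u_0v_0)(a_1a'_1)(u_1v_1)\cdots$.

The sketches of $LL'$ are those products in which, for some $i$, all components of the first sketch after block $i$ and all components of the second before block $i$ are units. For one inclusion, cut a factorisation of $uv$ in a block containing the boundary between $u$ and $v$. For the other, use $u_i\cdots u_nv_0\cdots v_i$ as block $i$ of $uv$. ∎

### 5.2 Decidability

The *type* of a run $R$ consists of $[\![R]\!]$ and of the sets of sketches of $\mathrm{Lin}(R)$, of $\mathrm{Pre}(R)$, and of each $\mathrm{Pre}_\varphi(R)$. A type has exponential size.

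**Lemma 3.** *Given the truth tables of the tests involved, the type of an action is computable in exponential time. So are the types of $R;S$ and $R\otimes S$, given those of $R$ and $S$.*

*Proof.* Actions are immediate. For compound runs, the sets of sketches are obtained from the equations of Lemma 1 by Lemma 2(2). The relation $[\![R;S]\!]$ is a composition. The relation $[\![R\otimes S]\!]$ is obtained from the last statement of Lemma 1 by Lemma 2(1). ∎

**Theorem 1.** *If all instructions of $\mathcal I$ are local, then model checking and satisfiability are in 2EXPTIME. For acyclic formulas they are in EXPSPACE.*

*Proof.* We compute the truth tables of all subformulas in the order of Section 3. The only difficulty is to compute $[\![\pi]\!]$ once the tests in the alphabet of $\pi$ are tabulated.

By Lemma 3, the inductive definition of runs can be carried out on their types. There are doubly exponentially many types, so the least fixed point is reached in doubly exponential time. The relation $[\![\pi]\!]$ is the union of the relations in the types obtained for $\pi$.

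In the acyclic case we use a nondeterministic recursive algorithm that returns the type of an arbitrary run of its argument. It guesses a branch at each $\cup$. At a star it iterates for as long as it chooses, keeping only the type accumulated so far. The recursion has depth $O(s)$ and each level stores a bounded number of types. Hence $V[\![\pi]\!]V'$ is decidable in nondeterministic exponential space, and so in exponential space by Savitch's theorem. ∎

### 5.3 Short Runs for Blind Instructions

Suppose now that all instructions are blind and that the formula is procedure-free. The *record* $\mathrm{rec}(w)$ is the subsequence of $w$ formed by the occurrences that are the last to overwrite some variable. This is a variant of the latest appearance record of [GH82]. The other occurrences are *obsolete*.

We have $V\cdot w=V\cdot\mathrm{rec}(w)$, and deleting obsolete occurrences does not change the record. An occurrence that is obsolete in $u$ remains so in every concatenation or shuffle of $u$ with another word. Therefore

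$$
\mathrm{rec}(LL')=\mathrm{rec}(\mathrm{rec}(L)\,\mathrm{rec}(L')),\qquad
\mathrm{rec}(\mathrm{Sh}(L,L'))=\mathrm{rec}(\mathrm{Sh}(\mathrm{rec}(L),\mathrm{rec}(L'))). \tag{1}
$$

Write $R'\preceq R$ if $\mathrm{rec}(K(R'))\subseteq\mathrm{rec}(K(R))$ for each $K$ among $\mathrm{Lin}$, $\mathrm{Pre}$ and the $\mathrm{Pre}_\varphi$. By (1) and Lemma 1, this preorder is preserved by $;$ and $\otimes$. Lemma 1 also gives

$$
R'\preceq R\text{ and }S'\preceq S\quad\text{imply}\quad[\![R\otimes S]\!]\subseteq[\![R'\otimes S']\!]. \tag{2}
$$

**Lemma 4.** *For every run $R$ of a subprogram $\pi$ there is a run $R'\preceq R$ of $\pi$ of exponential size.*

*Proof.* We first count the sets $\mathrm{rec}(\mathrm{Lin}(Q))$, where $Q$ is a run of a subprogram. Order the occurrences of actions in $Q$ by putting the left argument of each $;$ before its right argument. The schedules of $Q$ are the linear extensions of this order. Its antichains have at most $s$ elements, because their maximal size adds up at $\otimes$ and is not increased by sequencing or iteration.

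Let $E$ be the set of occurrences that are, for some $p$, maximal among those overwriting $p$. It is a union of $n$ antichains, so $|E|\le s^2$. Occurrences outside $E$ are obsolete in every schedule, and every linear extension of the order on $E$ extends to a schedule. Thus $\mathrm{rec}(\mathrm{Lin}(Q))$ is determined by the labelled order on $E$. The number of these sets is therefore bounded by an exponential $M\ge2$.

By induction on $\pi$ we find $R'$ with at most $M^{|\pi|}$ actions. Only iteration needs an argument. Let $R_0=\top?$, let $R_i=R_{i-1};Q_i$, and let $R=R_m$. First replace each $Q_i$ using the induction hypothesis. If $m\ge M$, there are $i<j$ with $\mathrm{rec}(\mathrm{Lin}(R_i))=\mathrm{rec}(\mathrm{Lin}(R_j))$. The prefix sets of $R_i$ are contained in those of $R_j$, so $R_i\preceq R_j$. Replacing the subterm $R_j$ by $R_i$ gives a run below $R$ with fewer iterations. We repeat this until $m<M$. ∎

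The next proof uses the census technique of [Hem89].

**Theorem 2.** *If all instructions of $\mathcal I$ are blind, then model checking and satisfiability of procedure-free formulas are in $\mathrm{P}^{\mathrm{NEXPTIME}}$.*

*Proof.* List the subprograms with main operator $\otimes$, including those inside tests, as $\rho_1,\dots,\rho_m$ in order of size. Given $[\![\rho_1]\!],\dots,[\![\rho_{j-1}]\!]$, the tests in $\rho_j$ can be tabulated in exponential time. By Lemma 4 and (2), every pair in $[\![\rho_j]\!]$ is witnessed by a run of exponential size. By Lemma 3, such a witness can be checked in exponential time.

Consider the following NEXPTIME machine. It receives the formula and binary numbers $c_1,\dots,c_i\le4^n$. For $j=1,\dots,i$, it guesses a set $E_j$ of exactly $c_j$ pairs of valuations, together with witnessing runs of $\rho_j$. It checks the witnesses, using $E_1,\dots,E_{j-1}$ in place of the earlier relations.

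Suppose that $c_j=|[\![\rho_j]\!]|$ for all $j<i$. By induction on $j$, every accepting computation has $E_j=[\![\rho_j]\!]$ for $j<i$. So the machine accepts iff $c_i\le|[\![\rho_i]\!]|$. Binary search thus finds all $m$ cardinalities with polynomially many queries. A last query guesses all the relations in the same way and evaluates the formula, at the given valuation or at all valuations. ∎

## 6 Lower Bounds via Races

Each formula built in this section and the next is either valid or unsatisfiable. The reductions therefore apply to both model checking and satisfiability.

### 6.1 Comparing Two Tables

**Lemma 5.** *Let $L\in\mathrm{NEXPTIME}$. In time polynomial in $m$ one can build a procedure-free formula $\Phi_m$, with constant assignments only, that is true iff the word held by the variables $x_1,\dots,x_m$ is in $L$.*

*Proof.* In polynomial time we can compute numbers $k,d$ and a boolean formula $\chi(\bar x;\bar y_1,\bar z_1;\bar y_2,\bar z_2)$ such that $x\in L$ iff there are $f_1,f_2:\{0,1\}^k\to\{0,1\}^d$ with

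$$\chi(x;i,f_1(i);j,f_2(j))\quad\text{for all }i,j. \tag{3}$$

This is the usual tableau encoding. An address $i$ is a position in the computation table of a machine for $L$, and $f_t(i)$ describes the $2\times3$ window there. The formula $\chi$ says that equal addresses have equal windows, that windows are legal, that neighbouring windows agree on their overlap, and that the table starts with input $x$ and ends in acceptance.

For $t=1,2$, let $\mathsf{guess}_t$ assign arbitrary values to $\bar z_t$. Let $\mathsf{inc}_t$ be the usual DL-PA program that increments the counter $\bar y_t$ and is inexecutable at its maximum. With a further variable $r$, put

$$
\begin{aligned}
\mathsf{visit}_1&=+r;-r,\qquad\qquad \mathsf{visit}_2=(r\to\chi)?,\\
\pi_t&=\bar y_t:=\bar0;\ (\mathsf{guess}_t;\mathsf{visit}_t;\mathsf{inc}_t)^*;\ (\bar y_t=\bar1)?;\ \mathsf{guess}_t;\mathsf{visit}_t,\\
\Phi_m&=\langle-r;(\pi_1\otimes\pi_2)\rangle\top .
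\end{aligned}
$$

The threads assign disjoint sets of variables, so all schedules have the same outcome. The counter tests do not depend on the schedule, and the runs of $\pi_t$ that pass them correspond to the functions $f_t$. The variable $r$ is true exactly during the visits of the first thread. Any visit of the second thread can be scheduled within any visit of the first. Hence all schedules are executable iff (3) holds. ∎

**Theorem 3.** *For every $\mathcal I$, model checking and satisfiability of procedure-free formulas are $\mathrm{P}^{\mathrm{NEXPTIME}}$ hard.*

*Proof.* On a given input, a polynomial-time machine with oracle $L$ unfolds into a polynomial-size circuit with constants, boolean gates and oracle gates. Evaluate the gates $g$ in order by the programs $(\psi?;+g)\cup(\lnot\psi?;-g)$. Here $\psi$ is a boolean formula, or a copy of some $\Phi_m$, over the inputs of $g$. If $\pi$ is the resulting sequence and $g$ is the output gate, then $\langle\pi\rangle g$ is true iff the machine accepts. ∎

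### 6.2 Storing a Table in a Race

The set of valuations that a race may produce can hold exponentially many bits. Sets of possible states are used as a tape in a similar way in planning with incomplete information [HJ99]. Our task is to produce such sets with local instructions.

An *array of dimension $k$* consists of a program $\mathsf{fill}$, a boolean formula $\mathsf{wf}$ over its variables, $k$ address variables and one data variable among them, and a run $R_f$ of $\mathsf{fill}$ for every $f:\{0,1\}^k\to\{0,1\}$. We require, for every $V$:

- **(A1)** The runs of $\mathsf{fill}$ all of whose schedules are executable at $V$ are exactly the $R_f$.
- **(A2)** Among the valuations $V\cdot w$ with $w\in\mathrm{Lin}(R_f)$, consider those that satisfy $\mathsf{wf}$. Their address–data pairs are exactly the pairs $(i,f(i))$, for $i\in\{0,1\}^k$.

**Lemma 6.** *An array of dimension $k$ can be built in time polynomial in $k$ from constant assignments and acyclic procedures.*

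*Proof.* Take a data variable $z$ and variables $m_{l,b}$, for $1\le l\le k$ and $b\in\{0,1\}$. Declare

$$
\begin{aligned}
Y_0&:=-m_{1,0};-m_{1,1};\dots;-m_{k,0};-m_{k,1};\ (+z\cup-z),\\
Y_l&:=(Y_{l-1};+m_{l,0})\otimes(Y_{l-1};+m_{l,1}).
\end{aligned}
$$

Let $\mathsf{fill}=Y_k$ and $\mathsf{wf}=\bigwedge_l(m_{l,0}\leftrightarrow\lnot m_{l,1})$. The address variables are the $m_{l,1}$.

A run of $Y_k$ contains one run of $Y_0$ for each $i\in\{0,1\}^k$, which we call leaf $i$. This leaf is followed, on the way up, by $+m_{1,i_1},\dots,+m_{k,i_k}$. Let $R_f$ be the run in which leaf $i$ assigns $f(i)$ to $z$. There are no tests, so (A1) holds.

Given a schedule, let $i$ be the leaf that assigns $z$ last. Every $-m_{l,b}$ precedes the assignment to $z$ in its own leaf, so none comes after that last assignment. Hence all $m_{l,i_l}$ are true at the end. If $\mathsf{wf}$ holds, the address is therefore $i$ and the data is $f(i)$.

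Conversely, fix $i$. At each $\otimes$ above leaf $i$, schedule the whole of the other branch first. The schedule then ends with leaf $i$ followed by $+m_{1,i_1},\dots,+m_{k,i_k}$. It yields $(i,f(i))$ and satisfies $\mathsf{wf}$. ∎

Negation can replace the procedures. The idea of sampling in two opposite directions comes from Lamport [Lam77].

**Lemma 7.** *If $\mathcal I$ contains a local instruction that is not blind, then a procedure-free array of dimension $k$ can be built in time polynomial in $k$.*

*Proof.* We can negate any variable, by giving the instruction dummy variables as its other arguments. Take variables $m_{l,b}$ and $m'_{l,b}$, for $1\le l\le k+1$ and $b\in\{0,1\}$, and call them *signals*. Take also a counter $y_1,\dots,y_k$. Let $\mathsf{flip}_{l,b}$ negate $m_{l,b}$ and then $m'_{l,b}$. Define

$$
\begin{aligned}
\mathsf{leaf}&=\textstyle\bigcup_b(\mathsf{flip}_{k+1,b};\mathsf{flip}_{k+1,b}),\\
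\mathsf{down}_l&=\mathsf{flip}_{l+1,0};\dots;\mathsf{flip}_{k,0};\ -y_{l+1};\dots;-y_k,\\
\mathsf{up}_l&=\mathsf{flip}_{k,1};\dots;\mathsf{flip}_{l+1,1},\\
\mathsf{next}&=\textstyle\bigcup_{l=1}^k\big((\lnot y_l\land y_{l+1}\land\dots\land y_k)?;\mathsf{up}_l;\mathsf{flip}_{l,0};\mathsf{flip}_{l,1};+y_l;\mathsf{down}_l\big),\\
\mathsf{walk}&=\mathsf{down}_0;\mathsf{leaf};(\mathsf{next};\mathsf{leaf})^*;(y_1\land\dots\land y_k)?;\mathsf{up}_0 .
\end{aligned}
$$

The program $\mathsf{sample}$ sets each signal to false once: first the $m_{l,b}$ by increasing $l$, then the $m'_{l,b}$ by decreasing $l$. Let $\mathsf{fill}=\mathsf{walk}\otimes\mathsf{sample}$. The formula $\mathsf{wf}$ says that $m_{l,b}\leftrightarrow m'_{l,b}$ and $m_{l,0}\leftrightarrow\lnot m_{l,1}$ for all $l,b$. The address variables are $m_{1,1},\dots,m_{k,1}$ and the data variable is $m_{k+1,1}$.

The tests concern only the counter, so they depend neither on the schedule nor on $V$. A run that passes them is determined by its choice $f(i)$ in $\mathsf{leaf}$ at each counter value $i$. This defines $R_f$ and gives (A1).

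In $R_f$, the first thread performs a depth-first traversal of the tree of prefixes of the words $i\,f(i)$. Its visit to a node of length $l$ with last bit $b$ begins and ends with $\mathsf{flip}_{l,b}$. Call a signal *raised* when it has been negated an odd number of times. Then $m_{l,b}$ and $m'_{l,b}$ are raised only during such visits. Each signal is negated an even number of times in all. So it is true at the end iff it was raised when $\mathsf{sample}$ overwrote it.

Running all of $\mathsf{sample}$ between the two flips of the node $i\,f(i)$ yields $(i,f(i))$ and satisfies $\mathsf{wf}$.

Conversely, suppose that $\mathsf{wf}$ holds at the end, and let $m_{l,b_l}$ and $m'_{l,b_l}$ be the true signals. We claim that both were overwritten during the visit to the node $b_1\cdots b_l$. For $l=1$, this is the only visit during which they are raised. The two signals of level $l+1$ are overwritten between those of level $l$, hence during the visit to $b_1\cdots b_l$. Within that visit they can be raised only during the visit to the child $b_1\cdots b_{l+1}$. This proves the claim. In particular $b_1\cdots b_{k+1}$ is a node, that is, $b_{k+1}=f(b_1\cdots b_k)$. ∎

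### 6.3 Simulating Machines

An auxiliary pushdown machine is a Turing machine with a stack that does not count towards its space. We use Cook's theorem [Coo71]: for $S(n)\ge\log n$, such machines with space $S(n)$ accept exactly the languages decidable in deterministic time $2^{O(S(n))}$.

**Theorem 4.** *For every $\mathcal I$, model checking and satisfiability are 2EXPTIME hard, and EXPSPACE hard for acyclic formulas. If $\mathcal I$ contains a local instruction that is not blind, then they are EXPSPACE hard for procedure-free formulas.*

*Proof.* Take two arrays $A$ and $B$ of dimension $k$ on disjoint variables, with address and data variables $\bar\imath,a$ and $\bar\jmath,b$. Call the variables outside the arrays *ordinary*. For a boolean formula $\psi$ over $\bar\imath,a,\bar\jmath,b$ and ordinary variables, let

$$\mathsf{all}(\psi)=(\mathsf{wf}_A\land\mathsf{wf}_B\to\psi)?.$$

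Let $\gamma$ be a program that starts with $\mathsf{fill}_A;\mathsf{fill}_B$. Suppose it is built by $;$, $\cup$, $^*$ and procedures from these two programs, the tests $\mathsf{all}(\psi)$, and constant assignments to ordinary variables.

Consider a run of $\gamma$. By (A1), its schedules can all be executable only if each of its $\mathsf{fill}$ runs is some $R_f$, and then the tests inside these runs succeed. Assume this. The schedules of different $\mathsf{fill}$ runs are chosen independently. So the valuations in which a given occurrence of $\mathsf{all}(\psi)$ is reached form a product of three factors: one valuation of the ordinary variables, a set of valuations of the variables of $A$, and a set of valuations of those of $B$. Let $R_f$ and $R_g$ be the latest runs of $\mathsf{fill}_A$ and $\mathsf{fill}_B$. By (A2), the test succeeds in all schedules iff $\psi$ holds of $(i,f(i),j,g(j))$ for all $i,j$.

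We may thus read $\gamma$ as a sequential program with two tables of $2^k$ bits, in which $\mathsf{fill}$ guesses a table and $\mathsf{all}$ checks a universal condition. Let $\mathsf{clear}$ make all variables of both arrays false. After it, all schedules agree. Hence

$$\langle(\gamma;\mathsf{clear})\otimes\top?\rangle\top$$

is true iff that sequential program has a terminating execution.

Let $\bar h$ be $k$ ordinary variables. The test $A[\bar h]=c$ is $\mathsf{all}(\bar\imath=\bar h\to a=c)$. The assignment $A[\bar h]:=c$ is

$$
\mathsf{fill}_B;\ \mathsf{all}(\bar\imath=\bar\jmath\to a=b);\ \mathsf{fill}_A;\ \mathsf{all}(\bar\imath=\bar h\to a=c);\ \mathsf{all}(\bar\imath=\bar\jmath\land\bar\imath\ne\bar h\to a=b).
$$

The program $\mathsf{fill}_A;\mathsf{all}(\lnot a)$ blanks the table, and tests of ordinary variables are a special case of $\mathsf{all}$. So $A$ can serve as a binary tape with $2^k$ cells, with the head position and the control state in ordinary variables. Initialisation and each machine transition take polynomial size. Iterating the transitions and then testing for acceptance simulates a machine with exponential space. With Lemmas 6 and 7, this gives both EXPSPACE bounds.

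Now take an auxiliary pushdown machine with exponential space. We may assume that it starts and accepts with an empty stack, and inspects the stack only by popping. Let $\mathsf{step}$ simulate its transitions that leave the stack alone. Let $\mathsf{push}_\sigma$ and $\mathsf{pop}_\sigma$ simulate, on the state and the tape, those that push or pop $\sigma$. The procedure

$$Z:=\Big(\mathsf{step}\cup\bigcup_\sigma(\mathsf{push}_\sigma;Z;\mathsf{pop}_\sigma)\Big)^*$$

generates exactly its computations with well-matched stack operations. We use $Z$ in place of the iteration. Cook's theorem then gives 2EXPTIME hardness. ∎

## 7 Undecidability via Gauges

We now show that any non-local instruction lets a valuation certify that two threads have done nearly the same amount of work.

### 7.1 Gauges

A *gauge* consists of a finite set of variables and, over these, an initial valuation, two words of updates $\tau_1,\tau_2$, and a boolean formula $\mathsf{live}$. Starting from the initial valuation, we require:

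- **(G1)** For every $j\ge0$, some shuffle of $\tau_1^j$ and $\tau_2^j$ ends in a valuation satisfying $\mathsf{live}$.
- **(G2)** If some shuffle of $\tau_1^i$ and $\tau_2^j$ ends in a valuation satisfying $\mathsf{live}$, then $|i-j|\le1$.

**Lemma 8.** *If $\mathcal I$ contains a non-local instruction, then there is a gauge.*

*Proof.* Let $F$ be non-local. Then the new value of some argument $x$ depends on another argument $y$. Fix values of the remaining arguments so that this new value $g(x,y)$ still depends on $y$.

For $t=1,2$, let $\alpha_t(x,y)$ first give these values to scratch variables used by thread $t$ alone, and then apply $F$. In every shuffle, it acts on $x,y$ in a single step. That step replaces $x$ by $g(x,y)$, and gives $y$ a value on which we shall not rely.

A binary boolean function depending on $y$ either takes one of its values at exactly one point, or has the form $y\oplus e$ or $x\oplus y\oplus e$, where $\oplus$ is exclusive or and $e$ is a constant.

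*Case 1: $g$ takes the value $d$ only at $(c,b)$.* If $d=c$, let $\mathsf{probe}_t(x,y)=\alpha_t(x,y)$. If $d\ne c$, let it be $\alpha_t(x,y);\,y_t:=b;\,\alpha_t(x,y_t)$, where $y_t$ is used by thread $t$ alone. The second application then negates $x$. In both cases the probe accesses $y$ once. If the other thread does not touch $x$, the probe ends with $x=c$ iff it started with $x=c$ and found $y=b$. Put

$$
\tau_1=\mathsf{probe}_1(x_1,p);\ p:=1-b;\ q:=b,\qquad
\tau_2=\mathsf{probe}_2(x_2,q);\ q:=1-b;\ p:=b.
$$

Initially $x_1=x_2=c$ and $p=b$. The formula $\mathsf{live}$ says that $x_1=x_2=c$.

The word $(\tau_1\tau_2)^j$ witnesses (G1). If $\mathsf{live}$ holds after a shuffle of $\tau_1^i$ and $\tau_2^j$, then every probe found $b$. So between each $p:=1-b$ and the next access of thread 1 to $p$, thread 2 executed $p:=b$. These $i-1$ intervals are disjoint, whence $j\ge i-1$. Symmetrically $i\ge j-1$.

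*Case 2: $g$ is $y\oplus e$ or $x\oplus y\oplus e$.* We give each of two variables $p,q$ an *empty* value and call its other value *full*. For $y\oplus e$, the empty values are $0$ for $p$ and $e$ for $q$. For $x\oplus y\oplus e$, both are $e$. Then both $\alpha_1(q,p)$ and $\alpha_2(p,q)$ have the following property.

> (∗) If the first argument is empty before the step, then it is full afterwards iff the second argument was full.

Let $\mathsf{kill}(p)$ assign its empty value to $p$, and likewise for $q$. Put

$$
\tau_1=\mathsf{kill}(q);\ \alpha_1(q,p);\ \mathsf{kill}(p),\qquad
\tau_2=\mathsf{kill}(p);\ \alpha_2(p,q);\ \mathsf{kill}(q).
$$

Initially $p$ is full and $q$ is empty. The formula $\mathsf{live}$ says that at least one of them is full. Again $(\tau_1\tau_2)^j$ witnesses (G1).

For (G2), call $p$ *doomed* from an $\alpha_1$ step until the following $\mathsf{kill}(p)$ of thread 1. Define this symmetrically for $q$. Call a moment *dead* if each of $p,q$ is empty or doomed.

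A dead moment is followed only by dead moments. This is clear for kills, since a variable ceases to be doomed only by being emptied. Just before an $\alpha_1$ step, $p$ is not doomed, so it is empty. After the step $p$ is doomed, and $q$ either is still doomed or remains empty by (∗). The case of $\alpha_2$ is symmetric.

Suppose that two consecutive $\alpha_1$ steps have no $\alpha_2$ step between them. In that interval both variables are killed, and only kills touch them. So the moment before the second step is dead. At the end of the shuffle nothing is doomed, so both variables are empty and $\mathsf{live}$ fails. The same holds with the threads exchanged. Hence $\mathsf{live}$ forces the $\alpha_1$ and $\alpha_2$ steps to alternate, and $|i-j|\le1$. ∎

### 7.2 Undecidability and Classification

Post's correspondence problem asks, for morphisms $h_1,h_2:\Sigma^*\to\Gamma^*$, whether $h_1(\sigma)=h_2(\sigma)$ for some $\sigma\in\Sigma^+$. It is recursively enumerable and undecidable [Pos46].

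**Theorem 5.** *If $\mathcal I$ contains a non-local instruction, then model checking and satisfiability are undecidable, and the validities are not recursively enumerable. This holds already for procedure-free formulas with one occurrence of $\otimes$ and only boolean tests.*

*Proof.* Thread $t$ will choose $\sigma_t\in\Sigma^+$. It will send $\sigma_t\#$ on channel 1 and $h_t(\sigma_t)\#$ on channel 2, where $\#$ is a new symbol.

Each channel $\kappa$ has its own copy $\tau^\kappa_1,\tau^\kappa_2,\mathsf{live}^\kappa$ of the gauge. It also has a parity variable $x^\kappa_t$ for each thread, and a flag $f^\kappa_{a,e}$ for each symbol $a$ and each $e\in\{0,1\}$. Put

$$
\begin{aligned}
\mathsf{send}_1(\kappa,a)&=\bigcup_e\Big((x_1^\kappa=e)?;\ +f^\kappa_{a,e};\ -f^\kappa_{a,e};\ \tau_1^\kappa;\ x_1^\kappa:=1-e\Big),\\
\mathsf{send}_2(\kappa,a)&=\bigcup_e\Big((x_2^\kappa=e)?;\ \lnot\big(\mathsf{live}^\kappa\land\textstyle\bigvee_{b\ne a}f^\kappa_{b,e}\big)?;\ \tau_2^\kappa;\ x_2^\kappa:=1-e\Big).
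\end{aligned}
$$

We call the second test of $\mathsf{send}_2$ its *guard*. Words are sent letter by letter. Let $\mathsf{reset}$ make all gauge variables false, and put

$$
\begin{aligned}
\mathsf{block}_t&=\bigcup_{a\in\Sigma}\big(\mathsf{send}_t(1,a);\mathsf{send}_t(2,h_t(a))\big),\\
\pi_t&=\mathsf{block}_t;\ \mathsf{block}_t^*;\ \mathsf{send}_t(1,\#);\ \mathsf{send}_t(2,\#);\ \mathsf{reset}.
\end{aligned}
$$

Let $\mathsf{init}$ initialise both gauges and make the flags and parity variables false. We show that $\Psi=\langle\mathsf{init};(\pi_1\otimes\pi_2)\rangle\top$ is true iff the instance has a solution.

The parity tests do not depend on the schedule. The runs of $\pi_t$ that pass them correspond to the words $\sigma_t$. Fix one such run for each thread. All their schedules have the same outcome: each flag and each parity variable is assigned by one thread only, and the last update of each gauge variable belongs to a $\mathsf{reset}$. It remains to see when a guard can fail. Number the symbols sent by each thread on each channel from $0$.

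Suppose that the guard for symbol number $j$ of thread 2 on channel $\kappa$ fails in some schedule, and let $a$ be that symbol. Some flag $f^\kappa_{b,e}$ with $b\ne a$ and $e\equiv j\pmod2$ is true. So thread 1 is in the middle of sending $b$, as its symbol number $i$ on that channel, with $i\equiv j\pmod 2$. Neither thread has started $\mathsf{reset}$. The gauge has therefore undergone a shuffle of $(\tau_1^\kappa)^i$ and $(\tau_2^\kappa)^j$. Since $\mathsf{live}^\kappa$ holds, (G2) and the parity give $i=j$. Thus the two words sent on channel $\kappa$ differ at position $j$.

Conversely, suppose that these words differ at a common position $j$. Stop thread 1 just after it raises the flag for that position, and thread 2 just before the corresponding guard. The shuffle provided by (G1) extends to a shuffle of these two prefixes. After it the guard is false.

Two words that contain $\#$ exactly at their ends are equal iff they agree at all common positions. So all schedules are executable iff $\sigma_1=\sigma_2$ and $h_1(\sigma_1)=h_2(\sigma_2)$. This proves the claim about $\Psi$. Finally, $\lnot\Psi$ is valid iff the instance has no solution, and the set of such instances is not recursively enumerable. ∎

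Theorems 1–5 together give the classification.

**Theorem 6.** *For every finite set $\mathcal I$ of instructions containing the two constant assignments, model checking and satisfiability have the complexity given in Table 1. In particular, they are decidable iff all instructions of $\mathcal I$ are local.*

## 8 Discussion and Conclusion

We have taken insensitivity to interleaving as the definition of parallel composition, and have classified the resulting logics.

The closest work is [BHT21], where separating parallel composition is eliminated by reduction axioms and by a polynomial translation into DL-PA. Our results show what the restriction to separation buys. A polynomial-time translation of $\otimes$ into DL-PA that preserves satisfiability would imply $\mathrm{PSPACE}=\mathrm{NEXPTIME}$. By Lemma 5, this is so even for two threads that write disjoint sets of variables. With local instructions, Theorem 1 still computes an equivalent boolean formula. With any other instruction no effective reduction exists. The earlier operator of [HMV19] also lets two threads execute $+p$, but it does not guarantee that all interleavings succeed.

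In Propositional Dynamic Logic with interleaving [MS96], a diamond quantifies existentially over both runs and schedules. Universal quantification over schedules is familiar from partial-order planning. There, validating a given plan is polynomial for STRIPS actions and becomes intractable with conditional effects [Cha87, NB94]. Shuffles of given words or languages under regular constraints are studied in [EIM16, AP18]. Our problem adds an outer search over unboundedly long runs. Moine, Westrick and Tassarotti [MWT25] give a separation logic for proving that the safety of a program is independent of its schedule. Their concern is a proof method rather than a decision problem.

Two of our ideas have precedents in that literature. Marking boundedly many letters and treating the intervening blocks commutatively is in the spirit of the pattern languages of [BMT07] and the monomials of [AP18]. Forcing two words to alternate is the source of hardness for the language $(ab)^*$ in [AP18]. Lemma 8 obtains a certificate of this kind from an arbitrary non-local instruction, without atomic blocks.

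One may prefer a stricter semantics in which every inner parallel composition must also have a unique outcome. The reductions of Theorems 3 and 5 do not nest $\otimes$, so they apply to it unchanged. The proof of Theorem 4 does use inner races that are erased later. We leave the exact complexity of that stricter semantics for local instructions open.

## Appendix: Separated Executions Are Schedule-Insensitive

We recall the semantics of [BHT21] for programs that do not modify permissions and whose tests are endogenous tests of boolean formulas. A state has a valuation $V$ and sets $\mathsf{Wr}\subseteq\mathsf{Rd}$ of writable and readable variables. An assignment to $p$ requires $p\in\mathsf{Wr}$. A test of $\varphi$ requires that $\varphi$ be true in all valuations agreeing with $V$ on $\mathsf{Rd}$.

To execute $\pi_1\,\|\,\pi_2$, one chooses sets $\mathsf{Wr}_t\subseteq\mathsf{Rd}_t$ with unions $\mathsf{Wr}$ and $\mathsf{Rd}$, such that $\mathsf{Wr}_1\cap\mathsf{Rd}_2=\mathsf{Wr}_2\cap\mathsf{Rd}_1=\emptyset$. Each $\pi_t$ is executed from $V$ with its own permissions and yields some $V_t$. For the programs considered, the merged valuation agrees with $V_t$ on $\mathsf{Wr}_t$ and with $V$ outside $\mathsf{Wr}$.

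**Proposition 1.** *Let $\pi$ be such a program. Let $\pi^\otimes$ result from replacing $\|$ by $\otimes$ and endogenous tests by ordinary ones. If $\pi$ leads from $V$ to $V'$ under some permissions, then $V[\![\pi^\otimes]\!]V'$.*

*Proof.* By induction on $\pi$ we find a run $R$ of $\pi^\otimes$ such that:

1. $R$ assigns only variables in $\mathsf{Wr}$;
2. $V\cdot w=V'$ for all $w\in\mathrm{Lin}(R)$;
3. for all $u\in\mathrm{Pre}_\varphi(R)$, the formula $\varphi$ holds in every valuation agreeing with $V\cdot u$ on $\mathsf{Rd}$;
4. $V[\![R]\!]V'$.

Only parallel composition needs an argument. Let $R=R_1\otimes R_2$, with $R_1,R_2$ given by the induction hypothesis. Item 1 is clear. Let $u$ be a shuffle of $u_1\in\mathrm{Pre}(R_1)$ and $u_2\in\mathrm{Pre}(R_2)$. Then $V\cdot u$ agrees with $V\cdot u_t$ on $\mathsf{Rd}_t$, because the other thread assigns no variable of $\mathsf{Rd}_t$. Since $\mathsf{Rd}_t\subseteq\mathsf{Rd}$, this gives item 3. Since $\mathsf{Wr}_t\subseteq\mathsf{Rd}_t$, it also gives item 2. Item 4 follows by Lemma 1. ∎
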